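# Sharp Trade-Off Exponents at Stationary Points of Pseudoconvex Multiobjective Problems with Vanishing Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** Huang and Zhu proved that a strictly strong stationary point of a multiobjective problem with vanishing constraints is locally Borwein proper efficient if the objectives are convex and certain constraints are ∂-quasiconvex. We keep their assumption on the constraints and determine what remains true for ∂-pseudoconvex objectives. If these are finite maxima of $C^{1,\alpha}$ functions, $0<\alpha\le1$, then near the point every gain is at most a constant times the largest loss raised to the power $2\alpha/(1+\alpha)$. For lower-$C^{1,\alpha}$ objectives the power is $\alpha/(1+\alpha)$. Both exponents are best possible, already with two variables and two objectives. In particular, local Borwein proper efficiency persists for pseudoconvex finite maxima of $C^{1,1}$ functions. It can fail for every $\alpha<1$, and for pseudoconvex objectives that are weakly convex and semialgebraic. For piecewise $C^\infty$ pseudoconvex objectives there need be no positive exponent.

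**Keywords:** Borwein proper efficient solution; vanishing constraints; pseudoconvex function; trade-off; Clarke subdifferential

**MSC:** 90C29; 90C46

## 1. Introduction

At a Pareto efficient solution, a gain in one objective must be paid for by a loss in another. Proper efficiency, which goes back in the forms used here to Geoffrion [1] and Borwein [2], requires that the gain be at most a fixed multiple of the loss. A basic question is when a multiplier rule guarantees such a bound.

We study this question for the multiobjective program with vanishing constraints (MMPVC)

$$
\min\ (f_1(x),\dots,f_p(x))\quad\text{s.t.}\quad h_i(x)\ge0,\quad h_i(x)g_i(x)\le0,\quad i\in I,
$$

where $I=\{1,\dots,m\}$ and all functions are locally Lipschitz on $\mathbb R^n$. The scalar model is due to Achtziger and Kanzow [3].

Two sufficient conditions are closest to our work. Both concern strictly strong stationary points, at which every objective has a positive multiplier, and both assume ∂-quasiconvexity of certain constraints. Sadeghieh et al. [4] (Theorem 10) obtain local Pareto efficiency for ∂-pseudoconvex objectives. Huang and Zhu [5] (Theorem 2) obtain local Borwein proper efficiency for convex objectives, and record the difference between the two results in their Remark 5. We ask how much of the stronger conclusion survives for pseudoconvex objectives.

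For differentiable pseudolinear programs, proper efficiency was studied by Chew and Choo [6]. In the nonsmooth pseudoconvex case, we find that the answer is expressed by inequalities of the form

$$
\text{gain}\le M\cdot\text{loss}^{\gamma},\qquad 0<\gamma\le1 .
$$

Such inequalities belong to the theory of higher-order proper efficiency of Ginchev, Guerraggio and Rocca [7]. The case $\gamma=1$ is Borwein proper efficiency in the sense of [5]. Table 1 gives the largest exponent that can be guaranteed locally. We have not found these exponents in earlier work.

**Table 1.** Best local exponent at a strictly strong stationary point, for ∂-pseudoconvex objectives and constraints as in [5] (Theorem 2).

| Class of objectives | Best exponent |
|---|---|
| Finite maxima of $C^{1,1}$ functions | $1$ |
| Finite maxima of $C^{1,\alpha}$ functions, $0<\alpha<1$ | $2\alpha/(1+\alpha)$ |
| Lower-$C^{1,\alpha}$ functions, $0<\alpha\le1$ | $\alpha/(1+\alpha)$ |
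| Piecewise $C^\infty$ functions | none |

Section 2 collects definitions and standard facts. In Section 3 we prove the estimates (Theorem 1) and construct examples showing that they cannot be improved (Theorem 2). The main step for the estimates is Proposition 1, which compares sublevel sets across dyadic scales. Section 4 contains concluding remarks.

## 2. Preliminaries

Norms are Euclidean, $t_+=\max\{t,0\}$ and $t_-=\max\{-t,0\}$. For a locally Lipschitz function $\psi:\mathbb R^n\to\mathbb R$, the Clarke subdifferential is $\partial\psi(x)$ and the Clarke directional derivative is $\psi^\circ(x;d)$. The word *minimizer* always refers to a global minimizer on $\mathbb R^n$.

**Lemma 1** ([8])**.** *Let $\psi$ be locally Lipschitz.*

(i) *$\partial\psi(x)$ is the convex hull of the limits of gradients at differentiability points tending to $x$.*

(ii) *$\psi^\circ(x;d)=\max_{\xi\in\partial\psi(x)}\langle\xi,d\rangle$ and $\partial(-\psi)=-\partial\psi$. At a minimizer $x$, we have $0\in\partial\psi(x)$.*

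(iii) *If $\psi$ is a finite maximum of locally Lipschitz functions, then $\partial\psi(x)$ lies in the convex hull of the subdifferentials of the functions active at $x$. Equality holds if these functions are $C^1$.*

**Definition 1.** The function $\psi$ is *quasiconvex* if its sublevel sets are convex. It is *∂-quasiconvex at $\bar x$* if $\psi(x)\le\psi(\bar x)$ implies $\langle\xi,x-\bar x\rangle\le0$ for all $\xi\in\partial\psi(\bar x)$. It is *∂-pseudoconvex* if, for all $x,z\in\mathbb R^n$,

$$
\psi(x)<\psi(z)\ \Longrightarrow\ \langle\xi,x-z\rangle<0\quad\text{for all }\xi\in\partial\psi(z).
$$

The following characterization is known; see [9].

**Lemma 2.** *A locally Lipschitz function $\psi$ is ∂-pseudoconvex if and only if it is quasiconvex and every $z$ with $0\in\partial\psi(z)$ is a minimizer.*

**Proof.** Let $\psi$ be ∂-pseudoconvex. The assertion about minimizers is immediate. If $z$ lay between $x$ and $x'$ with $\psi(z)>\max\{\psi(x),\psi(x')\}$, then a subgradient at $z$ would be negative on two opposite directions. Hence $\psi$ is quasiconvex.

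Conversely, let $\psi(x)<\psi(z)$. Choose $\delta>0$ such that $\psi(x')<\psi(z')$ whenever $\|x'-x\|\le\delta$ and $\|z'-z\|\le\delta$. At differentiability points $z'$, quasiconvexity gives $\langle\nabla\psi(z'),x'-z'\rangle\le0$. By Lemma 1(i), every $\xi\in\partial\psi(z)$ satisfies $\langle\xi,x-z\rangle\le-\delta\|\xi\|$. Finally, $\xi\ne0$ because $z$ is not a minimizer. □

**Definition 2.** Let $0<\alpha\le1$. A function is $C^{1,\alpha}$ if its gradient is locally $\alpha$-Hölder continuous. The function $\psi$ is *lower-$C^{1,\alpha}$* near $\bar x$ if there is $\rho\ge0$ such that

$$
\psi(x')\ge\psi(x)+\langle\xi,x'-x\rangle-\rho\|x'-x\|^{1+\alpha} \tag{1}
$$

for all $x,x'$ near $\bar x$ and all $\xi\in\partial\psi(x)$.

See [10] for this class and its description by maxima of compact families. For $\alpha=1$ it consists of the locally weakly convex functions.

Let $S$ be the feasible set of MMPVC, let $f=(f_1,\dots,f_p)$, and fix $\bar x\in S$. Put

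$$
\operatorname{gain}(x)=\max_j\,(f_j(x)-f_j(\bar x))_-,\qquad
\operatorname{loss}(x)=\max_j\,(f_j(x)-f_j(\bar x))_+ .
$$

**Definition 3.** Let $\bar x\in W\subseteq S$. As in [5], $\bar x$ is *Borwein proper efficient on $W$* if

$$
\operatorname{cl}\operatorname{cone}(f(W)-f(\bar x))\cap(-\mathbb R^p_+)=\{0\}.
$$

A number $\gamma\in(0,1]$ is a *trade-off exponent on $W$* if there is $M>0$ with $\operatorname{gain}\le M\operatorname{loss}^\gamma$ on $W$. Either property is called *local* if it holds on the intersection of $S$ with some neighborhood of $\bar x$.

**Lemma 3.** *The point $\bar x$ is Borwein proper efficient on $W$ if and only if $1$ is a trade-off exponent on $W$.*

**Proof.** The closed cone $\{v:\max_j(v_j)_-\le M\max_j(v_j)_+\}$ meets $-\mathbb R^p_+$ only at zero. This proves sufficiency. Conversely, suppose that $x_k\in W$ and $\operatorname{gain}(x_k)>k\operatorname{loss}(x_k)$ for all $k\ge1$. The vectors $(f(x_k)-f(\bar x))/\operatorname{gain}(x_k)$ have maximum norm one, and their cluster points lie in $-\mathbb R^p_+$. □

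## 3. Main Results

We first recall the stationarity condition of [4,5].

**Definition 4.** The point $\bar x$ is *strictly strong stationary* if

$$
\sum_{j=1}^p\lambda_j\xi_j+\sum_{i\in I}(\zeta_i^g\xi_i^g-\zeta_i^h\xi_i^h)=0 \tag{2}
$$

for some $\xi_j\in\partial f_j(\bar x)$, $\xi_i^g\in\partial g_i(\bar x)$, $\xi_i^h\in\partial h_i(\bar x)$ and real multipliers such that:

- all $\lambda_j$ are positive and $\sum_j\lambda_j=1$;
- $\zeta_i^h=0$ if $h_i(\bar x)>0$, and $\zeta_i^h\ge0$ if $g_i(\bar x)\le0$;
- $\zeta_i^g\ge0$, and $\zeta_i^g=0$ unless $h_i(\bar x)>0$ and $g_i(\bar x)=0$.

Given these multipliers, the assumption on the constraints in [5] (Theorem 2) reads as follows.

**(Q)** The functions $g_i$ with $\zeta_i^g>0$, the functions $h_i$ with $\zeta_i^h<0$, and the functions $-h_i$ with $\zeta_i^h>0$ are ∂-quasiconvex at $\bar x$.

Define an open neighborhood of $\bar x$ by

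$$
U=\{x:\ h_i(x)>0\text{ whenever }\zeta_i^g>0,\quad g_i(x)>0\text{ whenever }\zeta_i^h<0\}.
$$

The next lemma is the argument for the constraints used in [5], which follows [4,11].

**Lemma 4.** *If $\bar x$ is strictly strong stationary and* (Q) *holds, then $\sum_j\lambda_j\langle\xi_j,x-\bar x\rangle\ge0$ for all $x\in S\cap U$.*

**Proof.** Let $x\in S\cap U$. If $\zeta_i^g>0$, then $g_i(x)\le0=g_i(\bar x)$. If $\zeta_i^h<0$, then $h_i(x)=0=h_i(\bar x)$. If $\zeta_i^h>0$, then $-h_i(x)\le0=-h_i(\bar x)$. Thus (Q) gives $\langle\zeta_i^g\xi_i^g-\zeta_i^h\xi_i^h,x-\bar x\rangle\le0$ for each $i$. Now use (2). □

It remains to compare each objective with its linearization. We move the base point to the origin. The first two estimates are elementary.

**Lemma 5.** *Let $\psi$ be ∂-pseudoconvex with $\psi(0)=0$, and suppose that $0$ is not a minimizer. Let $\xi\in\partial\psi(0)$. Then, with suitable constants $C$,*

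(i) *$\psi(u)_-\le C\langle\xi,u\rangle_-$ on any given bounded set;*

(ii) *$\langle\xi,u\rangle_+\le C\psi(u)_+$ near $0$.*

**Proof.** We have $\xi\ne0$, and $\psi\ge0$ on the half-space $\langle\xi,\cdot\rangle\ge0$. Project $u$ onto this half-space and use a Lipschitz constant of $\psi$ on a large ball. This gives (i).

Choose $d$ with $\psi(d)<0$. By Lemma 1(ii), $\psi^\circ(0;d)<0$. Hence there are $c,\delta>0$ such that

$$
\psi(u+sd)\le\psi(u)-cs\qquad(\|u\|\le\delta,\ 0<s\le\delta).
$$

For $u$ near zero and $\psi(u)_+/c<s\le\delta$, we obtain $\psi(u+sd)<0$, and so $\langle\xi,u+sd\rangle<0$. Letting $s\downarrow\psi(u)_+/c$ proves (ii). □

**Lemma 6.** *Let $\psi$ be quasiconvex and lower-$C^{1,\alpha}$ near $0$, with $\psi(0)=\min\psi=0$. For $\xi\in\partial\psi(0)$ and $u$ near $0$,*

$$
\langle\xi,u\rangle\le(1+\rho)\left(\psi(u)+\|u\|\,\psi(u)^{\alpha/(1+\alpha)}\right).
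$$

**Proof.** Write $u=Re$ with $R>0$ and $\|e\|=1$, and put $t=\psi(u)$. For $0<r\le R$, quasiconvexity gives $\psi(re)\le t$. By (1), $r\langle\xi,e\rangle\le t+\rho r^{1+\alpha}$. Take $r=\min\{R,t^{1/(1+\alpha)}\}$ if $t>0$, and let $r\downarrow0$ if $t=0$. □

For a finite maximum the exponent doubles. No generalized convexity is assumed for the individual pieces.

**Proposition 1.** *Let $\psi$ be quasiconvex with $\psi(0)=\min\psi=0$. Suppose that, near $0$, it is a maximum of finitely many $C^{1,\alpha}$ functions. Then there is $C>0$ such that*

$$
\langle\xi,u\rangle\le C\left(\psi(u)+\|u\|\,\psi(u)^{2\alpha/(1+\alpha)}\right) \tag{3}
$$

*for all $\xi\in\partial\psi(0)$ and all $u$ near $0$.*

**Proof.** After discarding inactive pieces, we have $\psi=\max_k\varphi_k$ near zero, with $\varphi_k(0)=0$. The polytope $P=\partial\psi(0)=\operatorname{co}\{\nabla\varphi_k(0)\}$ contains zero. Every vertex of a polytope is exposed. We can therefore choose a vector $d_\xi$ for each nonzero vertex $\xi$, and one number $\mu>0$, such that

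$$
\langle\xi,d_\xi\rangle=1,\qquad
\langle\nabla\varphi_k(0),d_\xi\rangle\le1-\mu\quad\text{if }\nabla\varphi_k(0)\ne\xi .
$$

Write $u=Re$ with $R>0$ small and $\|e\|=1$. Put $t=\psi(u)$ and $\theta=\max_{v\in P}\langle v,e\rangle$. It suffices to bound $R\theta$, so assume $\theta>0$. Then $\theta=\langle\xi,e\rangle$ for a nonzero vertex $\xi$. Set

$$
d=d_\xi,\qquad \Phi=\max\{\varphi_k:\nabla\varphi_k(0)=\xi\},\qquad a(r)=\Phi(re).
$$

There are finitely many vertices, so all constants and smallness conditions below are independent of $u$.

*Step 1: a region where $\psi=\Phi$.* For small $r,s\ge0$, Hölder continuity of the gradients gives

$$
a(r)=\theta r+O(r^{1+\alpha}),\qquad
\Phi(re+sd)=a(r)+s+O\big(s(r+s)^\alpha\big). \tag{4}
$$

Each piece that does not occur in $\Phi$ is at most $\theta r+(1-\mu)s+O((r+s)^{1+\alpha})$ at $re+sd$. Consequently, there is $A>0$ such that

$$
\psi(re+sd)=\Phi(re+sd)\quad\text{for small }r,s\ge0\text{ with }s\ge Ar^{1+\alpha}. \tag{5}
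$$

*Step 2: comparison of consecutive scales.* For small $r>0$, let

$$
s_2=A(2r)^{1+\alpha}+|a(2r)|,\qquad s_0=s_2+a(2r).
$$

Both numbers are nonnegative and $O(\theta r+r^{1+\alpha})$. In particular, they are $O(r)$. By (4) and (5), the values of $\psi$ at $s_0d$ and at $2re+s_2d$ are both

$$
s_0+O(\theta r^{1+\alpha}+r^{1+2\alpha}).
$$

The midpoint of these two points is $re+(s_0-a(2r)/2)d$. Apply quasiconvexity there, and use $\Phi\le\psi$ and (4). The term $s_0$ cancels, leaving

$$
\frac{a(r)}r\le\frac{a(2r)}{2r}+O(\theta r^\alpha+r^{2\alpha}).
$$

Sum over $r=X/2,X/4,\dots$. Since $a(r)/r\to\theta$, we obtain $\theta\le a(X)/X+O(\theta X^\alpha+X^{2\alpha})$. Thus, for small $X>0$,

$$
\frac\theta2\le\frac{a(X)}X+O(X^{2\alpha}). \tag{6}
$$

*Step 3: comparison with $u$.* Note that $t=O(R)$ and $\psi(td)=t+O(t^{1+\alpha})$. For $0<X\le R$, the point $Xe+t(1-X/R)d$ lies between $td$ and $u$. Quasiconvexity, $\Phi\le\psi$ and (4) give

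$$
a(X)+t(1-X/R)\le t+O\big(t(X+t)^\alpha\big).
$$

Together with (6), this yields

$$
\theta\le\frac{2t}R+O\left(\frac{t(X+t)^\alpha}X+X^{2\alpha}\right). \tag{7}
$$

If $t=0$, letting $X\downarrow0$ contradicts $\theta>0$. If $0<t\le R^{1+\alpha}$, take $X=t^{1/(1+\alpha)}$. Then $t\le X\le R$, and (7) gives $R\theta\le2t+O(Rt^{2\alpha/(1+\alpha)})$. If $t>R^{1+\alpha}$, then (4) and $a(R)\le t$ give $R\theta=O(t)$. This proves (3). □

We can now state the sufficient condition.

**Theorem 1.** *Let $\bar x$ be a strictly strong stationary point of MMPVC satisfying* (Q), *and let every $f_j$ be ∂-pseudoconvex. Suppose that each $j$ falls under one of the following cases, and define $\gamma_j$ accordingly.*

(a) *The point $\bar x$ is not a minimizer of $f_j$, or $f_j$ is convex, or $f_j$ is $C^1$ near $\bar x$. Put $\gamma_j=1$.*

(b) *Near $\bar x$, $f_j$ is a finite maximum of $C^{1,\alpha_j}$ functions. Put $\gamma_j=2\alpha_j/(1+\alpha_j)$.*

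(c) *Near $\bar x$, $f_j$ is lower-$C^{1,\alpha_j}$. Put $\gamma_j=\alpha_j/(1+\alpha_j)$.*

*Then $\gamma=\min_j\gamma_j$ is a trade-off exponent on every bounded set $W$ with $\bar x\in W\subseteq S\cap U$.*

*In particular, if every $j$ falls under* (a), *or under* (b) *with $\alpha_j=1$, then $\bar x$ is locally Borwein proper efficient. If, in addition, $S$ is bounded and $\zeta_i^g=0\le\zeta_i^h$ for all $i$, then $\bar x$ is Borwein proper efficient on $S$.*

**Proof.** Put $\psi_j(u)=f_j(\bar x+u)-f_j(\bar x)$. These functions are quasiconvex by Lemma 2. We claim that on each bounded set, for some $C$,

$$
\psi_j(u)_-\le C\langle\xi_j,u\rangle_-,\qquad
\langle\xi_j,u\rangle_+\le C\psi_j(u)_+^{\gamma}. \tag{8}
$$

The first inequality is trivial if $\bar x$ minimizes $f_j$, and otherwise is Lemma 5(i).

Consider the second inequality near zero. If $\bar x$ is not a minimizer, use Lemma 5(ii). If $f_j$ is convex, use the subgradient inequality. At a minimizer of a $C^1$ function we have $\xi_j=0$. The remaining cases follow from Proposition 1 and Lemma 6. The inequality extends to any bounded set by applying it to $\tau u$ for a fixed small $\tau\in(0,1]$, since $\psi_j(\tau u)_+\le\psi_j(u)_+$.

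For $x=\bar x+u\in W$, Lemma 4 and (8) now give

$$
(\min_j\lambda_j)\operatorname{gain}(x)
\le C\sum_j\lambda_j\langle\xi_j,u\rangle_-
\le C\sum_j\lambda_j\langle\xi_j,u\rangle_+
\le C^2\operatorname{loss}(x)^\gamma .
$$

The last assertions follow from Lemma 3, since $U=\mathbb R^n$ under the additional sign conditions. □

**Remark 1.** Theorem 1 contains part (i) of Theorem 2 in [5]. With $\gamma=1$ and constants uniform in the base point, inequalities of the form (8) are known as tilted convexity [12].

**Remark 2.** Boundedness cannot be omitted, in contrast with the convex case. Take $f(x)=(x,-x-x^3)$, $h_1(x)=x$ and $g_1=-1$. The objectives are smooth and pseudoconvex, and $0$ is strictly strong stationary with zero constraint multipliers. However, $\operatorname{gain}(x)/\operatorname{loss}(x)=1+x^2$ for $x>0$.

To prove sharpness, we write points of $\mathbb R^2$ as $u=(x,y)$ and use the problem

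$$
\min\ (f_1(x,y),\,-y)\quad\text{s.t.}\quad x\ge0,\quad x(-y)\le0. \tag{9}
$$

Its constraint functions are linear with independent gradients, and its feasible set contains $\mathbb R^2_+$. Call a locally Lipschitz function $f_1$ *admissible* if it is ∂-pseudoconvex on $\mathbb R^2$ and $(0,c)\in\partial f_1(0)$ for some $c>0$. For such a function, the origin is strictly strong stationary with zero constraint multipliers, and (Q) holds.

**Theorem 2.** *Consider problem* (9) *at the origin.*

(i) *For every $\alpha\in(0,1)$, there is an admissible maximum $f_1$ of three $C^{1,\alpha}$ functions for which no $\gamma>2\alpha/(1+\alpha)$ is a local trade-off exponent.*

(ii) *For every $\alpha\in(0,1]$ and $\gamma\in(\alpha/(1+\alpha),1]$, there is an admissible lower-$C^{1,\alpha}$ function $f_1$ for which $\gamma$ is not a local trade-off exponent. For $\alpha=\gamma=1$, it can be chosen weakly convex and semialgebraic.*

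(iii) *There is an admissible function $f_1=\max\{\varphi_1,\varphi_2,\min\{\varphi_3,\varphi_4\}\}$, with all $\varphi_k\in C^\infty(\mathbb R^2)$, for which there is no local trade-off exponent.*

*In each case the origin is not locally Borwein proper efficient.*

Examples 1–3 prove the three parts, and the last assertion then follows from Lemma 3. Fix a $C^\infty$ function $\kappa:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$.

**Example 1** (proof of (i))**.** Let $r_k=2^{-k!}$ for $k\ge1$. Put $\eta(s)=\exp(-1/(s-1))$ for $s>1$ and $\eta(s)=0$ otherwise. Define

$$
\chi(x)=\sum_{k\ge1}r_k^{1+\alpha}\eta(x/r_k).
$$

Then $\chi$ is $C^1$, vanishes on $(-\infty,0]$, and has positive derivative on $(0,\infty)$. The derivatives $\eta'$ and $\eta''$ are bounded, the $r_k$ are distinct powers of $1/2$, and $0<\alpha<1$. Therefore

$$
|\chi'(x+h)-\chi'(x)|\le C\sum_kr_k^\alpha\min\{1,|h|/r_k\}\le C'|h|^\alpha .
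$$

Directly from the series, we also have

$$
\chi(x)\le2x_+^{1+\alpha},\qquad
\chi(r_{k-1})\le2r_k^{1+\alpha},\qquad
\chi(x)\ge\eta(2)r_k^{1+\alpha}\quad(x\ge2r_k). \tag{10}
$$

For $x>0$, let

$$
a(x)=\alpha(1-\alpha)\int_0^x(x-z)\chi(z)z^{\alpha-2}\,dz,\qquad
w(x,y)=x^\alpha\kappa(y/x),
$$

and let both functions vanish for $x\le0$. Set

$$
\varphi(x,y)=\frac{y-a(x)}{1+w(x,y)},\qquad
f_1(x,y)=\max\{\varphi(x,y),\ \chi(x),\ 2y-x\}.
$$

Clearly $f_1\ge0=f_1(0)$.

*Smoothness of the pieces.* By (10), $a^{(l)}(x)=O(x^{1+2\alpha-l})$ as $x\downarrow0$, for $l=0,1,2$. Hence $a\in C^{1,\alpha}$. The function $w$ is smooth away from zero, positively homogeneous of degree $\alpha$, and supported in $\{|y|\le2x\}$. It follows that

$$
v=(y-a(x))\frac w{1+w}
$$

is $C^2$ away from zero and satisfies $\|D^lv(u)\|=O(\|u\|^{1+\alpha-l})$ near zero, for $l=0,1,2$.

These bounds imply $v\in C^{1,\alpha}$ and $\nabla v(0)=0$. Indeed, to compare the gradients at $u$ and $u'$ with $\|u'\|\le\|u\|$, use the bound for $l=1$ if $\|u-u'\|\ge\|u\|/2$. Otherwise, integrate the bound for $l=2$ along the segment. Thus $\varphi=y-a-v$ is $C^{1,\alpha}$, and $(0,1)=\nabla\varphi(0)\in\partial f_1(0)$ by Lemma 1(iii).

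*Quasiconvexity.* Fix $t\ge0$ and put $Y_t(x)=a(x)+t(1+x_+^\alpha)$. On the half-plane $2y-x\le t$, the inequalities $\varphi\le t$ and $y\le Y_t(x)$ are equivalent. Indeed, both hold if $y\le t$. If $y>t$, then $x>y>0$, so $w=x^\alpha$. Consequently,

$$
\{f_1\le t\}=\{(x,y):\chi(x)\le t,\ y\le m_t(x)\},\qquad
m_t(x)=\min\{(x+t)/2,\ Y_t(x)\}.
$$

The set $\{\chi\le t\}$ is an interval. At its positive points,

$$
Y_t''(x)=\alpha(1-\alpha)(\chi(x)-t)x^{\alpha-2}\le0,
$$

so $m_t$ is concave on its positive part. For $x\le t$ we have $m_t(x)=(x+t)/2$. If $t>0$, these two ranges overlap in an interval, so $m_t$ is concave on $\{\chi\le t\}$. If $t=0$, the range $x\le t$ is all of $\{\chi\le t\}$. Hence every sublevel set is convex.

*Pseudoconvexity.* Suppose that $f_1(x,y)=t>0$. If $\varphi$ is active, then $y\ge t$ and $x\ge2y-t\ge y$, so $\partial\varphi/\partial y=1/(1+x^\alpha)>0$. The third piece also has positive derivative in $y$. If $\chi$ is active, its gradient is $(\chi'(x),0)\ne0$. No convex combination of the active gradients is therefore zero. By Lemma 2, $f_1$ is admissible.

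*The trade-off.* Let $u_k=(r_{k-1},a(r_{k-1}))$. These points are feasible and tend to zero. For large $k$, the first piece vanishes at $u_k$ and the third is negative. Thus

$$
0<\operatorname{loss}(u_k)=\chi(r_{k-1})\le2r_k^{1+\alpha}.
$$

Restricting the integral defining $a$ to $[2r_k,3r_k]$ and using (10), we find $c>0$ such that, for large $k$,

$$
\operatorname{gain}(u_k)=a(r_{k-1})\ge c\,r_{k-1}r_k^{2\alpha}=c\,r_k^{2\alpha+1/k}.
$$

Hence $\operatorname{gain}(u_k)/\operatorname{loss}(u_k)^\gamma\to\infty$ whenever $\gamma>2\alpha/(1+\alpha)$. □

**Example 2** (proof of (ii))**.** Choose $\beta$ with $\alpha/(1+\alpha)<\beta<\gamma$. Put $q=(1+\alpha)/\alpha\ge2$ and $\delta=\min\{1,\beta q-1\}>0$. For $t\ge0$, write $\hat t=\min\{t,1\}$ and define the concave functions

$$
s(t)=\hat t^{\,\beta},\qquad b(t)=\int_0^t(2-\hat\tau^{\,\delta})\,d\tau .
$$

Set

$$
Y(x,t)=b(t)+s(t)x_+-x_-,\qquad
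f_1(x,y)=\min\{t\ge0:y\le Y(x,t)\}.
$$

The function $Y$ is concave and $1$-Lipschitz in $x$, and increases in $t$ at rate at least one. Hence $f_1$ is Lipschitz and quasiconvex, with $f_1\ge0=f_1(0)$.

*Verification of (1).* Let $u=(x,y)$ with $t=f_1(u)>0$, so that $y=Y(x,t)$. Put $\nu=s(t)$ if $x\ge0$, and $\nu=1$ otherwise. This is a supergradient of $Y(\cdot,t)$ at $x$. With $s'$ denoting the right derivative, let

$$
N=b'(t)+s'(t)x_+\ge1,\qquad \xi_u=(-\nu,1)/N .
$$

Take any $u_1=(x_1,y_1)$, and put $t_1=f_1(u_1)$ and $D=b(t)+b'(t)(t_1-t)-b(t_1)$. Using concavity of $Y(\cdot,t)$ and then of $s$, we obtain

$$
\begin{aligned}
N\langle\xi_u,u_1-u\rangle&\le Y(x_1,t_1)-Y(x_1,t)\\
&\le N(t_1-t)-D+|s(t_1)-s(t)|\,|x_1-x|.
\end{aligned} \tag{11}
$$

Let $T=\max\{\hat t,\hat t_1\}$ and $\omega=|\hat t-\hat t_1|/T\le1$. Then

$$
D\ge\int_{\hat t}^{\hat t_1}(\tau^\delta-\hat t^{\,\delta})\,d\tau\ge\frac\delta2T^{1+\delta}\omega^2,
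\qquad |s(t_1)-s(t)|\le T^\beta\omega .
$$

Since $\beta q\ge1+\delta$ and $q\ge2$, it follows that $D\ge(\delta/2)|s(t_1)-s(t)|^q$. Young's inequality, with conjugate exponents $q$ and $1+\alpha$, gives

$$
|s(t_1)-s(t)|\,|x_1-x|\le D+\rho|x_1-x|^{1+\alpha},
$$

where $\rho$ depends only on $\alpha$ and $\delta$. By (11), inequality (1) holds at $u$ with the vector $\xi_u$, for all $u_1$. If $f_1(u)=0$, it holds with $\xi_u=0$.

At differentiability points this forces $\nabla f_1(u)=\xi_u$. Lemma 1(i) now gives (1) for every Clarke subgradient, on all of $\mathbb R^2$.

*Admissibility.* Near a point where $f_1>0$, the number $N$ is bounded. Every subgradient at that point therefore has positive second coordinate, and $f_1$ is ∂-pseudoconvex by Lemma 2. At $(t,Y(t,t))$, with $0<t<1$, the implicit function theorem shows that $f_1$ is differentiable. Its gradient there is

$$
\frac{(-t^\beta,1)}{2-t^\delta+\beta t^\beta}\longrightarrow(0,1/2)\qquad(t\downarrow0).
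$$

Thus $(0,1/2)\in\partial f_1(0)$.

*The trade-off.* Given a neighborhood of zero, fix $R>0$ so small that it contains $(R,Y(R,t))$ for all small $t>0$. At this feasible point the loss is $t$ and the gain is at least $Rt^\beta$. Since $\beta<\gamma$, the exponent $\gamma$ fails.

For $\alpha=\gamma=1$, take $\beta=3/4$, so that $\delta=1/2$. Then $f_1$ is semialgebraic, and (1) shows that $f_1+\rho\|\cdot\|^2$ is convex. □

**Example 3** (proof of (iii))**.** Let $E(s)=s\exp(-1/s)$ for $s>0$ and $E(s)=0$ otherwise. This function is $C^\infty$, convex and nondecreasing. For $s>0$ it satisfies

$$
s-1\le E(s)\le s^2,\qquad E'(s)\ge E(s)/s^2 .
$$

Put $\varphi_1=E(E(x))$, $\varphi_2=E(y)$ and $F=\max\{\varphi_1,\varphi_2\}$. The function $F$ is convex and nonnegative. For $k\ge1$, let $x_k=4^{-k}$, $y_k=E(x_k)$ and $t_k=E(y_k)$, and define

$$
\ell_k=y-y_k+y_k(x-x_k),\qquad
F_k=2t_k+\min\{\ell_k,\ t_k\ell_k/6\}.
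$$

Each $F_k$ is quasiconvex, being an increasing function of an affine function.

*Where $F_k$ exceeds $F$.* We have $\ell_k\le x_++y_+\le2F+3$. Hence $F_k\le5t_k/2+t_kF/3$. Since $t_k\le1/2$, it follows that

$$
F_k>F\ \Longrightarrow\ F<F_k<3t_k. \tag{12}
$$

At such a point, the tangent inequality for $E$ at $y_k$ shows that $y$ and $E(x)$ are both less than $y_k+2y_k^2$. The tangent inequality at $x_k$ then gives $x-x_k<2y_k$. Moreover, $F_k>0$ gives $\ell_k>-2t_k\ge-2y_k^2$, and so $x-x_k>-4y_k$. Therefore

$$
F_k>F\ \Longrightarrow\ |x-x_k|<4y_k\le x_k/8. \tag{13}
$$

*Representation by four pieces.* Define

$$
\begin{aligned}
\varphi_3&=y+\sum_k\kappa\big(4(x/x_k-1)\big)(2t_k+\ell_k-y),\\
\varphi_4&=\sum_k\kappa\big(8(x/x_k-1)\big)(2t_k+t_k\ell_k/6).
\end{aligned}
$$

Within each series the terms have disjoint supports. On bounded sets, the derivatives of order $l$ of the $k$th term are $O(y_kx_k^{-l})$. These bounds are summable, so both functions are $C^\infty$.

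If $|x-x_k|\le x_k/8$, then $\min\{\varphi_3,\varphi_4\}=F_k$. If $x_k/8<|x-x_k|\le x_k/4$, then $\min\{\varphi_3,\varphi_4\}\le\max\{F_k,0\}\le F$. Outside all these strips, $\varphi_4=0$. In view of (13),

$$
f_1:=\max\{\varphi_1,\varphi_2,\min\{\varphi_3,\varphi_4\}\}=\max\{F,\ \sup_kF_k\}.
$$

In particular, $f_1$ is locally Lipschitz and quasiconvex, and $f_1\ge0=f_1(0)$.

*Admissibility.* Near a point where $f_1>0$, (12) shows that $f_1$ is the maximum of $F$ and finitely many $F_k$. All subgradients of the active functions are nonzero and have nonnegative coordinates. Their convex hull misses zero, so $f_1$ is ∂-pseudoconvex by Lemmas 1 and 2.

At $(x_k,y_k)$ we have $F_k=2t_k>t_k=F$. At nearby points with $\ell_k<0$, the gradient of $f_1$ is therefore $(y_k,1)$. Hence $(0,1)\in\partial f_1(0)$.

*The trade-off.* At the feasible point $(0,y)$ with $y>0$, the gain is $y$ and the loss is $y\exp(-1/y)$. No positive exponent works as $y\downarrow0$. This completes the proof of Theorem 2. □

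## 4. Conclusions

In the local sufficient condition of Huang and Zhu, convex objectives can be replaced by ∂-pseudoconvex finite maxima of $C^{1,1}$ functions. Borwein proper efficiency can be lost if the pieces are only $C^{1,\alpha}$ with $\alpha<1$, if general weakly convex pseudoconvex functions are allowed, or if one minimum operation is allowed among the pieces. The best guaranteed exponents in the first two cases are $2\alpha/(1+\alpha)$ and $1/2$, and in the third there is none. Under (Q) and pseudoconvexity, local failure at a strictly strong stationary point requires that the point minimize a nonconvex objective that is not $C^1$ near it. We have not determined the best exponents for other structured classes, such as sums of norms of analytic mappings.
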